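\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\Ti}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{expl}[rem]{Example}
\newtheorem{defi}[rem]{Definition}
\theoremstyle{plain}
\newtheorem{prop}[rem]{Proposition}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{theo}[rem]{Theorem}
\numberwithin{equation}{section}

\title{A wavelet solution to the integral equation for infinitely divisible moving averages, with adaptive and optimal error rates}
\author{Claude}
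\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The L\'evy density of the integrator of a pure jump moving average random field solves a linear integral equation. Gl\"uck, Roth and Spodarev inverted this equation and obtained an estimator with a polynomial $L^2$-rate. We obtain larger exponents under weaker assumptions, with an estimator that uses no unknown parameter. It rests on the fact that the inverse operator amplifies a wavelet coefficient according to its translation index, whatever its scale. For a class of smoothing kernels, the new exponent has two phase transitions in the decay order of the characteristic function, and we show that it is optimal. In the two examples simulated by Gl\"uck, Roth and Spodarev, exponents below $1/3$ and $1/4$ are replaced by any exponent below $1/2$.
\end{abstract}

\section{Introduction}

Let $\Lambda$ be a stationary independently scattered random measure on $\R^d$ which consists of jumps with L\'evy density $v_0$ and has neither a drift nor a Gaussian part. A known kernel $f:\R^d\to\R$ turns it into the moving average
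\[
X(t)=\int_{\R^d}f(t-x)\,\Lambda(dx),\qquad t\in\R^d .
\]
The characteristic function of $X(0)$ is $\psi=e^{\Psi}$, where
\begin{equation}\label{eq:v1}
\Psi(y)=\int_\R(e^{\ii yx}-1)v_1(x)\dx x,\qquad v_1(x)=\int_{\supp(f)}\frac1{|f(s)|}\,v_0\Big(\frac{x}{f(s)}\Big)\dx s .
\end{equation}
Put $u(x)=x$. We want to estimate $uv_0$ from the values of $X$ at $n$ points of a fixed lattice $\Delta\Z^d$. The error of an estimator is $\err_0(n)=(\E\|\widehat{uv_0}-uv_0\|_2^2)^{1/2}$.

\subsection*{Rates for the estimation of $v_0$}

Our starting point is the error bound of Gl\"uck, Roth and Spodarev \cite[Theorem 2.7, Corollary 2.9, Theorem 2.13]{GRS}. It involves four numbers. The Mellin symbol of the integral operator in \eqref{eq:v1} decays at most with order $\alpha_1$, and $\psi$ decays at most with order $b$. The function $uv_1$ has Sobolev smoothness $a$ in the variable $x$, and smoothness $\alpha_2>\alpha_1$ in the variable $\log|x|$. Write $\sigma=\alpha_2-\alpha_1$. For $m$-dependent or $\phi$-mixing samples with four moments, and for cut-offs chosen in terms of $a$, $b$ and $\alpha_2$, the rate in \cite{GRS} is
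\[
n^{-\frac{a}{2a+2b+1}\left(1-\frac{\alpha_1}{\alpha_2}\right)}=n^{-\sigma/D_0},\qquad D_0=2\alpha_2+2b+1+(2b+1)\Big(\frac{\alpha_2}{a}-1\Big).
\]
Let $a\le\alpha_2$. Up to powers of $\log n$, we prove the following in Theorems \ref{theo:upper} and \ref{theo:lower}.
\begin{enumerate}[(a)]
\item For every kernel to which the above rate applies, $D_0$ can be replaced by
\begin{equation}\label{eq:D1}
D_1=2\alpha_2+2b+1+(2b-1)_+\Big(\min\Big\{\frac{\alpha_2}{a},\,2\alpha_2+2\Big\}-1\Big).
\end{equation}
We have $D_1<D_0$ whenever $a<\alpha_2$. The value $a=0$ is allowed, with $\alpha_2/0=\infty$.
\item For regular kernels (Definition \ref{def:regular}), $D_0$ can also be replaced by
\begin{equation}\label{eq:D2}
D_2=2\alpha_2+2b+1+2\sigma(2b-1)_++\big(2b-1-\min\{\alpha_1,1\}\big)_+ .
\end{equation}
\item For $a=0$, the exponent $\sigma/D_2$ is optimal for all $\alpha_2>\alpha_1>0$ and $b\ge0$. If $\alpha_1\ge1$, it stays optimal for every $a<1/2$. For $1/2<a\le\alpha_2$, the optimal exponent is $\sigma/(2\alpha_2+1)$, whatever the value of $b$.
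\item A single estimator attains all these rates without knowing $a$, $b$ or $\alpha_2$. Two moments suffice, and no mixing condition is needed if $f$ has exponential tails.
\end{enumerate}

Apart from \cite{GRS}, the closest results are the following. Simple kernels are treated in \cite{KRSW} and linear functionals in \cite{Roth}. For $d=1$, the papers \cite{BPW,BOP} allow a Gaussian part and obtain logarithmic rates, while \cite{IMRS} gives a polynomial uniform rate for exponential shot noise. Like \cite{GRS}, we start from the empirical version of $\psi'/\psi$, which comes from the theory of L\'evy processes \cite{CG,NR}. Equation \eqref{eq:v1} is also the equation of multiplicative deconvolution \cite{BG,BCJ}. There one has an independent sample with density $v_1$, and the optimal $L^2$-rate is $n^{-\sigma/(2\alpha_2+1)}$ \cite{BCJ}. For $b=0$ we reach this exponent although only sums of jumps are observed.

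\begin{rem}
Optimality in (c) refers to the stated assumptions, which do not restrict $\Delta$. We prove the lower bound when $\Delta$ exceeds the diameter of $\supp(f)$; a particular kernel on a finer lattice may admit a faster rate. We do not determine the powers of $\log n$. For $a>\alpha_2$, we only give Remark \ref{rem:large-a}. This case concerns roughness at infinity, since one can take $\alpha_2\ge a$ when $v_1$ has bounded support.
\end{rem}

\subsection*{The integral equation in wavelet coordinates}

The bound in \cite{GRS} multiplies the whole $L^2$-error of an estimator of $uv_1$ by the norm of a truncated inverse. We keep track of where this error lies. A wavelet $2^{j/2}\varphi(2^jx-l)$ oscillates with frequency about $|l|$ in the variable $\log|x|$, so the inverse amplifies it by at most a multiple of $(1+|l|)^{\alpha_1}$. On the other hand, its coefficient in $uv_1$ is estimated particularly well when $|l|\ll2^j$, because the factor $u$ is then small. This gives (a). For (b) we also use that $v_0\ge0$, which makes the coefficients at fine scales sparse.

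Several tools are borrowed. Meyer wavelets were used for deconvolution in \cite{PV}. Sorting coefficients by their distance from a singular set is familiar from elliptic regularity theory \cite{DD}. The deterministic analysis of soft thresholding goes back to \cite{Donoho}, and dense and sparse regimes are well known in density estimation \cite{DJKP}.

\subsection*{Organization of the paper}

Section \ref{sec:estimation} contains the estimator, both theorems with their proofs, and examples. The analytic facts used there are proved in Section \ref{sec:operator}. Section \ref{sec:noise} controls the empirical wavelet coefficients.

\section{Estimation of the L\'evy density}\label{sec:estimation}

\subsection{Notation}

We write $\F w(y)=\int e^{\ii yx}w(x)\dx x$ and $\supp(f)=\{f\ne0\}$. The norm of $L^p(\R)$ is $\|\cdot\|_p$, and that of $\ell^p$ is $|\cdot|_p$. The Mellin--Sobolev norm of order $\rho\in\R$ is defined by
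\[
\|w\|_{(\rho)}^2=\sum_\pm\big\|t\mapsto e^{t/2}w(\pm e^t)\big\|_{H^\rho(\R)}^2 .
\]
It is invariant under $w\mapsto L^{1/2}w(L\,\cdot)$. For integers $\rho\ge0$ it is equivalent to $\sum_{m\le\rho}\|x^mw^{(m)}\|_2$.

Let $\mathcal S_0$ be the set of real Schwartz functions whose Fourier transform is supported in $\{2\pi/3\le|\xi|\le8\pi/3\}$. If $h\in\mathcal S_0$, then $uh$ and $h'$ belong to $\mathcal S_0$, and all moments of $h$ vanish. Put $h_{jl}=2^{j/2}h(2^j\cdot-l)$. We fix a Meyer wavelet $\varphi\in\mathcal S_0$, so that $(\varphi_{jl})_{j,l\in\Z}$ is an orthonormal basis of $L^2(\R)$. Standard facts on wavelets and Besov spaces can be found in \cite{Meyer,Triebel}.

Constants $C,c>0$ may depend on $f$, $\Delta$ and the parameters of the class $\V$ below. They do not depend on $n$, the sampling set, $v_0$ or the wavelet indices. We assume that $n$ is large, put $\lambda=\log n$, and write $A\preceq B$ for $A\le C\lambda^CB$.

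\subsection{The inverse problem}

Assume that $\int|f|^{1/2}<\infty$. Equation \eqref{eq:v1} reads $uv_1=\Gi(uv_0)$, where
\[
\Gi w(x)=\int_{\supp(f)}\sgn f(s)\;w\big(x/f(s)\big)\dx s
\]
is a bounded operator on $L^2(\R)$. By \cite[Theorem 3.4]{GRS}, $\Gi$ multiplies the transform $\int e^{-\ii\tau t}e^{t/2}w(e^t)\dx t$ of an even or odd function $w$ by
\[
m_{f,+}(\tau)=\int_{\supp(f)}\sgn f(s)\,|f(s)|^{1/2-\ii\tau}\dx s\quad\text{or}\quad m_{f,-}(\tau)=\int_{\supp(f)}|f(s)|^{1/2-\ii\tau}\dx s,
\]
respectively. As in \cite[Corollary 2.9]{GRS}, we assume throughout that
\begin{equation}\label{eq:symbol}
|m_{f,\pm}(\tau)|\ge c\,(1+|\tau|)^{-\alpha_1},\qquad\tau\in\R,
\end{equation}
for some $\alpha_1>0$. Then $\Gi$ is injective, its range contains every $w$ with $\|w\|_{(\alpha_1)}<\infty$, and
\begin{equation}\label{eq:inverse}
\|\Gi^{-1}w\|_2\le C\|w\|_{(\alpha_1)} .
\end{equation}

We observe $Y_i=X(\Delta i)$ for $i$ in an arbitrary set $W\subset\Z^d$ with $n$ elements. Let $\phi_{\infty,1}(m)$ be the supremum of $|P(A\mid B)-P(A)|$ over $A\in\sigma(Y_0)$ and $B\in\sigma(Y_i:|i|_\infty\ge m)$ with $P(B)>0$. For $a,b\ge0$, $\alpha_2>\alpha_1$ and $R>1$, let $\V=\V(a,b,\alpha_2,R)$ consist of the L\'evy densities $v_0$ with $uv_0\in L^2(\R)$ and
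\begin{enumerate}[(V1)]
\item $\int(|x|+x^2)\,v_1(x)\dx x\le R$;
\item $|\psi(y)|\ge R^{-1}(1+|y|)^{-b}$ for all $y\in\R$;
\item $\|uv_1\|_{(\alpha_2)}\le R$ and $\|uv_1\|_{H^a}\le R$;
\item $\sum_{i\ne0}\phi_{\infty,1}(|i|_\infty)\le R$.
\end{enumerate}
Condition (V4) is \emph{omitted} from the definition if $\int e^{\varepsilon|s|}|f(s)|\dx s<\infty$ for some $\varepsilon>0$. Every model covered by \cite[Corollary 2.9 and Theorem 2.13]{GRS} belongs to $\V$ for some $R$.

\begin{defi}\label{def:regular}
The kernel $f$ is \emph{regular} if $F:=\|f\|_\infty<\infty$, the image under $f$ of Lebesgue measure on $\supp(f)$ has the form $r(t)\dx t/|t|$, and
\[
\sup_{\zeta\ne0}\|\chi\,r(\zeta\,\cdot)\|_{B^{\alpha_1}_{1,\infty}(\R)}<\infty\qquad\text{for every }\chi\in C_c^\infty(\R\setminus\{0\}).
\]
We put $\beta=\alpha_1$ if $f$ is regular and $\beta=0$ otherwise. In both cases, $\kappa=\min\{\beta,1\}$.
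\end{defi}

Regularity means that $\Gi$ really smooths with the order allowed by \eqref{eq:symbol}. For $\alpha_1=1$, the displayed condition holds if $r$ has bounded variation.

\subsection{An adaptive estimator}

For $j\in\Z$ and an integer $k\ge0$ we write
\[
L=2^j,\qquad T=2^k,\qquad B_k=\{l\in\Z:\ T\le1+|l|<2T\}.
\]
Let $\theta_{jl}=\langle uv_1,\varphi_{jl}\rangle$. We call $\theta^{jk}=(\theta_{jl})_{l\in B_k}$ a \emph{block}; it has at most $2T$ entries.

Let $\bar Y_i$ be the point of $[-\sqrt n,\sqrt n]$ closest to $Y_i$. Since $\F(uv_1)=-\ii\psi'/\psi$, we put
\[
\hat\psi(y)=\frac1n\sum_{i\in W}e^{\ii y\bar Y_i},\qquad
\hat\eta_j=\frac{\lambda^{d+4}\,n^{-1/2}}{\min_{|y|\le9L}|\hat\psi(y)|},\qquad
\hat\theta_{jl}=\frac{1}{2\pi\ii}\int\frac{\hat\psi'(y)}{\hat\psi(y)}\,\overline{\F\varphi_{jl}(y)}\dx y,
\]
where $\hat\theta_{jl}$ is used only if $\hat\eta_j\le1$. Each block with $n^{-1}\le L\le n^3$ and $T\le n$ receives an exponent $p$ and a tolerance $\tau_{jk}$, and is declared active or not, as follows:
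\[
\begin{array}{c|c|c|c}
 & p & \tau_{jk} & \text{active if}\\ \hline
T>L & 2 & \hat\eta_j\,L^{1/2} & \hat\eta_j\le1\\
T\le L & 2/(1-\kappa)\in[2,\infty] & \hat\eta_j\,L^{-1/2}\,T^{1-\kappa/2} & \hat\eta_j\le T^{-\kappa/2}
\end{array}
\]
All other blocks are inactive. On inactive blocks we set $\tilde\theta_{jl}=0$. On an active block we set
\[
\tilde\theta_{jl}=\sgn(\hat\theta_{jl})\,(|\hat\theta_{jl}|-t)_+,
\]
where $t\in(0,\infty]$ is the largest value with $\big|(\min\{|\hat\theta_{jl}|,t\})_{l\in B_k}\big|_p\le2\tau_{jk}$. The estimator is
\begin{equation}\label{eq:estimator}
\widehat{uv_0}=\Gi^{-1}\sum_{j,l}\tilde\theta_{jl}\,\varphi_{jl}.
\end{equation}
The sum is finite and therefore lies in the range of $\Gi$.

\begin{theo}\label{theo:upper}
Let $0\le a\le\alpha_2$. The estimator \eqref{eq:estimator} satisfies
\[
\sup_{v_0\in\V}\err_0(n)\le C(\log n)^C\,n^{-\sigma/D}
\]
\begin{enumerate}[(a)]
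\item with $D=D_1$ from \eqref{eq:D1};
\item with $D=D_2$ from \eqref{eq:D2}, if $f$ is regular;
\item with $D=2\alpha_2+1$, if $a>1/2$, and with any $D>2\alpha_2+1$, if $a=1/2$.
\end{enumerate}
\end{theo}

We first record what the thresholding does to a single block.

\begin{lem}\label{lem:shrink}
If an active block satisfies $|\hat\theta^{jk}-\theta^{jk}|_p\le\tau_{jk}$, then
\[
|\tilde\theta^{jk}-\theta^{jk}|_p\le3\tau_{jk}\qquad\text{and}\qquad|\tilde\theta^{jk}-\theta^{jk}|_q\le3|\theta^{jk}|_q\quad(q=1,2).
\]
\end{lem}

\begin{proof}
We drop $j$ and $k$. The first bound holds because $|\tilde\theta_l-\hat\theta_l|=\min\{|\hat\theta_l|,t\}$. The second is trivial if $t=\infty$. Otherwise $|\min\{|\hat\theta|,t\}|_p=2\tau$, and hence $|\min\{|\theta|,t\}|_p\ge\tau$. With $\xi=\hat\theta-\theta$ we have $|\tilde\theta_l|\le|\theta_l|+(|\xi_l|-t)_+$. For $p=\infty$ the last term vanishes. For $p<\infty$,
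\[
\sum_l(|\xi_l|-t)_+^q\le t^{q-p}\tau^p\le t^{q-p}\sum_l\min\{|\theta_l|,t\}^p\le|\theta|_q^q .
\]
Thus $|\tilde\theta|_q\le2|\theta|_q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
We begin with (a) and (b). Put $T_n=n^{1/D}\le n$ and $e^{jk}=\tilde\theta^{jk}-\theta^{jk}$. By \eqref{eq:inverse} and Proposition \ref{prop:norms},
\begin{equation}\label{eq:loss}
\|\widehat{uv_0}-uv_0\|_2^2\le C\sum_{j,k}T^{2\alpha_1}|e^{jk}|_2^2,\qquad\sum_{j,k}T^{2\alpha_2}|\theta^{jk}|_2^2\le C .
\end{equation}
For an active block, $|\hat\psi'/\hat\psi|\le n$ on $[-9L,9L]$. Hence $\|\widehat{uv_0}-uv_0\|_2\le Cn^{\alpha_1+3}$ for every sample. We may therefore work on the event of Proposition \ref{prop:noise}, with $K$ large. There Lemma \ref{lem:shrink} applies to all active blocks, so $|e^{jk}|_q\le3|\theta^{jk}|_q$ holds for every block and $q=1,2$.

\emph{Step 1: reduction to a single block.} By \eqref{eq:loss}, the blocks with $T>T_n$ contribute at most $CT_n^{-2\sigma}$. For $T\le T_n$, Proposition \ref{prop:apriori}(a),(b) gives
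\[
\sum_{j:\ L<1/n\text{ or }L>n^3}|\theta^{jk}|_2^2\preceq n^{-1}+T^2n^{-3}\le2n^{-1}.
\]
These blocks thus contribute $\preceq T_n^{2\alpha_1}/n\le T_n^{-2\sigma}$. Only $O(\lambda^2)$ blocks remain, namely those with $T\le T_n$ and $n^{-1}\le L\le n^3$. It suffices to prove for each of them, with $e=e^{jk}$, that
\begin{equation}\label{eq:goal}
T^{\alpha_1}|e|_2\preceq T_n^{-\sigma}.
\end{equation}
Put $\eta=n^{-1/2}(1+L)^b$. By Proposition \ref{prop:noise}, $\min\{\hat\eta_j,1\}\preceq\eta$.

\emph{Step 2: blocks with $T>L$.} If the block is active, then $|e|_2\le3\tau_{jk}\preceq\eta L^{1/2}$. If it is inactive, then $1\preceq\eta$, and Proposition \ref{prop:apriori}(a) gives the same bound. Since $D\ge2\alpha_2+2b+1$, we obtain
\begin{equation}\label{eq:dense}
T^{\alpha_1}|e|_2\preceq n^{-1/2}\,T_n^{\alpha_1+b+1/2}\le T_n^{-\sigma}.
\end{equation}

\emph{Step 3: blocks with $T\le L$.} We have
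\[
|e|_1\preceq L^{-1/2}T^{1-\beta},\qquad|e|_p\preceq\eta\,L^{-1/2}T^{1-\kappa/2}.
\]
The first bound follows from Proposition \ref{prop:apriori}(b). The second is Lemma \ref{lem:shrink} if the block is active. Otherwise it follows from the first, because $T^{-\kappa/2}\preceq\eta$ and $\beta\ge\kappa$. H\"older's inequality bounds $|e|_2$ by each of $(2T)^{\kappa/2}|e|_p$, $|e|_1^{\kappa/(1+\kappa)}|e|_p^{1/(1+\kappa)}$ and $|e|_1$. With $z=n^{-1/2}L^bT^\beta$, this yields
\begin{equation}\label{eq:three}
|e|_2\preceq L^{-1/2}\,T^{1-\beta}\min\big\{z,\ (zT^{-\kappa/2})^{1/(1+\kappa)},\ 1\big\}.
\end{equation}
The first term of the minimum gives $|e|_2\preceq n^{-1/2}TL^{b-1/2}$. For $b\le1/2$ this implies \eqref{eq:dense}. So let $b>1/2$.

In case (a), $D=2\alpha_2+2+(2b-1)\vartheta$ with $\vartheta=\min\{\alpha_2/a,2\alpha_2+2\}$. If $L\le T_n^\vartheta$, then $n^{-1/2}TL^{b-1/2}\le T_n^{-\alpha_2}$. If $L>T_n^\vartheta$, then Proposition \ref{prop:apriori} gives $|e|_2\preceq\min\{L^{-a},T_nL^{-1/2}\}\le T_n^{-\alpha_2}$. Either way \eqref{eq:goal} follows.

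In case (b), $\beta=\alpha_1$ and
\begin{equation}\label{eq:D2alt}
D_2=4b(\sigma+1)+2\alpha_1-\kappa',\qquad\kappa'=\min\{\kappa,2b-1\}.
\end{equation}
The number $(zT^{-\kappa'/2})^{1/(2b)}$ is a weighted geometric mean of the first two terms in the minimum in \eqref{eq:three} if $2b\le1+\kappa$, and of the last two otherwise. When we insert it, $L$ cancels:
\[
T^{\alpha_1}|e|_2\preceq T\big(n^{-1/2}T^{\alpha_1-\kappa'/2}\big)^{1/(2b)}\le T_n^{-\sigma}.
\]
This proves (a) and (b).

Finally, $|\Psi(y)|\le\int_0^{|y|}|\F(uv_1)|$. By the Cauchy--Schwarz inequality, this is at most $C$ if $a>1/2$, and at most $C\sqrt{\log(2+|y|)}$ if $a=1/2$. After enlarging $R$, (V2) holds with $b=0$ in the first case and with any given $b>0$ in the second. So (c) follows from (a).
\end{proof}

\begin{rem}\label{rem:large-a}
If $a>\alpha_2\ge1/2$, the theorem holds with $D=D_0$, so the exponent of \cite{GRS} is attained adaptively. Indeed, Step 1 only needs $D\ge\max\{1,2\alpha_2\}$. Steps 2 and 3 and Proposition \ref{prop:apriori}(a) give $|e|_2\preceq\min\{L^{-a},n^{-1/2}(1+L)^{b+1/2}\}\le CT_n^{-\alpha_2}$.
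\end{rem}

\subsection{Optimality of the exponent}

For the lower bound we assume that the distribution of the values of $f$ is smooth near zero: for some $\delta,t_0>0$ and all integers $m\ge0$,
\begin{equation}\label{eq:near-zero}
|t^mr^{(m)}(t)|\le C_m|t|^\delta,\qquad0<|t|<t_0 .
\end{equation}
If $|f|$ is bounded away from zero on $\supp(f)$, this holds for every $\delta$. Put
\[
a^*=\min\Big\{\frac12,\ \frac{\alpha_2}{2\sigma+2}\Big\},
\]
and note that $a^*=1/2$ if $\alpha_1\ge1$.

\begin{theo}\label{theo:lower}
Let $f$ be regular and satisfy \eqref{eq:near-zero}, and let $\Delta>\operatorname{diam}\supp(f)$. Let $0\le a\le\alpha_2$, and suppose that either
\begin{enumerate}[(a)]
\item $a<a^*$ and $D=D_2$, or
\item $1/2\le a<1/2+\delta$ and $D=2\alpha_2+1$.
\end{enumerate}
If $R$ is large enough, then every estimator of $uv_0$ based on $(Y_i)_{i\in W}$ satisfies
\[
\sup_{v_0\in\V}\err_0(n)\ge c\,(\log n)^{-C}\,n^{-\sigma/D}.
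\]
\end{theo}

The alternatives in the proof explain the two phase transitions. For $b\le1/2$ they differ by many bumps at jump sizes of order one. For $1/2<b\le(1+\kappa)/2$ the bumps move to small jump sizes. For larger $b$ a single spike is hardest to detect. In each case they are hidden by a logarithmic number of very small jumps.

\begin{proof}
In case (a) we may assume $a=0$. To see this, let $v_0\in\V(0,b,\alpha_2,R)$ and $2a<\vartheta<2a^*$. By \eqref{eq:loss} and Proposition \ref{prop:apriori}(b),
\[
|\theta^{jk}|_2\le C\,T^{-\alpha_2(1-\vartheta)}\big(T^{1-\alpha_1}L^{-1/2}\log(2+L)\big)^\vartheta .
\]
The total power of $T$ is negative, so $\sum_{j,k\ge0}L^{2a}|\theta^{jk}|_2^2\le C$, and hence $\|uv_1\|_{H^a}\le C$. In case (b) we may assume $b=0$, and then $D=D_2$ as well.

\emph{Step 1: the alternatives.} In this proof $T$ and $L$ need not be powers of two. Let $T=\lceil n^{1/D}\rceil$ and
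\[
(L,N)=\begin{cases}(T,\,T)&\text{if }b\le1/2,\\(T^{2\sigma+1},\,T)&\text{if }1/2<b\le(1+\kappa)/2,\\(T^{2\sigma+2},\,1)&\text{if }b>(1+\kappa)/2,\end{cases}
\qquad A=\lambda^{-C_0}\,\frac{L^{1/2}}{T^{1+\sigma}N^{1/2}} .
\]
The constant $C_0\ge2$ is chosen at the end, and no other constant depends on it. Let $\Phi(z)=(1+z^2)^{-3}$, $\Phi_M(z)=M^{-1}\Phi((z-T)/M)$ and $I=\{T,\dots,T+N-1\}$. For $\omega\in[-1,1]^I$ put
\[
V=\Phi_N+\Phi_T,\qquad V_\omega=V+A\sum_{l\in I}\omega_l\,\varphi(\cdot-l).
\]
Since $\sum_{l\in I}|\varphi(\cdot-l)|\le CN\Phi_N$ and $AN\le\lambda^{-2}$, we have $|V_\omega-V|\le V/\lambda$.

Let $h_0$ be an even Schwartz probability density such that $\F h_0$ is nonnegative and supported in $[-1,1]$. Let $S$ be the volume of $\supp(f)$, and put
\[
\varsigma=\lambda^{1/\delta},\qquad\mu=\frac bS\log\frac{L}{\varsigma\lambda},\qquad U(z)=\frac\mu\varsigma\,h_0\Big(\frac z\varsigma\Big).
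\]
Then $0\le\mu\le C\lambda$. Our alternatives are the L\'evy densities $v_\omega(x)=L\,(U+V_\omega)(Lx)$.

\emph{Step 2: they belong to $\V$.} Condition (V1) holds because $T\le L$ and $\mu\varsigma^2\le L$; even the fourth moments are bounded. Condition (V4) is omitted for this kernel. For (V2), we treat $|y|\le L/(\varsigma\lambda)$ and larger $|y|$ separately and find
\[
-\log|\psi(y)|\le2S\|V_\omega\|_1+\mu S\min\{1,C(\varsigma y/L)^2\}\le C+b\log(1+|y|).
\]
For (V3), note that $\|uv_\omega\|_{(\sigma)}=L^{-1/2}\|u(U+V_\omega)\|_{(\sigma)}$ and $\|uU\|_{(\sigma)}=C\mu\varsigma^{1/2}$. Differentiation and interpolation give $\|u\Phi_M\|_{(\sigma)}\le CTM^{-1/2}(T/M)^\sigma$ for $1\le M\le T$. Moreover,
\begin{equation}\label{eq:shift}
z\varphi(z-l)=l\,\varphi(z-l)+(u\varphi)(z-l),
\end{equation}
so Proposition \ref{prop:norms} gives, for every $\rho\in\R$,
\begin{equation}\label{eq:perturbation}
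\|u(V_\omega-V)\|_{(\rho)}\le C_\rho\,AN^{1/2}T^{1+\rho}\le C_\rho\,L^{1/2}T^{\rho-\sigma}.
\end{equation}
Hence $\|uv_\omega\|_{(\sigma)}\le C$, and $\|\Gi(uv_\omega)\|_{(\alpha_2)}\le C$ by Proposition \ref{prop:smoothing}(a).

In case (b) we must also bound the $H^a$-norm. Here $U=0$, $L=N=T$ and $uv_\omega=2u\Phi(\cdot-1)+w$. The function $\F w$ is supported in $[-9T,9T]$, and $\|w\|_{(-\rho)}\le C_\rho T^{-\sigma-\rho}$ by \eqref{eq:perturbation}. Split $r=r_1+r_2$ and $\Gi=\Gi_1+\Gi_2$ as in Section \ref{subsec:smoothing}, and fix $a'\in(a,1/2+\delta)$. Since $\int|f|^{1/2-a'}$ is finite over $\supp(f)$, Minkowski's inequality shows that $\Gi$ and $\Gi_2$ are bounded on $H^{a'}$. This handles the term $2u\Phi(\cdot-1)$. By Proposition \ref{prop:smoothing}(a), $\|\Gi_1w\|_2\le CT^{-\alpha_2}$, and $\F\Gi_1w$ is supported in $[-CT,CT]$. So $\|\Gi_1w\|_{H^a}\le C$. Finally, $\|\Gi_2w\|_2\le C_KT^{-K}$ for all $K$ and $\|\Gi_2w\|_{H^{a'}}\le CT^{a'}$, so $\|\Gi_2w\|_{H^a}\le C$ by interpolation.

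\emph{Step 3: neighbours are hard to distinguish.} The $Y_i$ are independent. Fix all coordinates of $\omega$ except $\omega_l=t\in[-1,1]$. In the notation of Section \ref{subsec:smoothing}, the law of $LY_0$ is $Q*P_t$, where $Q$ and $P_t$ are the compound Poisson laws with L\'evy densities $\Ti_rU$ and $\nu_t=\Ti_rV_\omega$. Put
\[
g=\Ti_{r_1}\varphi(\cdot-l),\qquad g_2=\Ti_{r_2}\varphi(\cdot-l),\qquad\bar g=\Ti_{r_1}V .
\]
The mass of $\nu_t$ is bounded and independent of $t$. Hence $\frac{d}{dt}P_t=A\,P_t*(g+g_2)$.

Divide the jumps of $Q$ into two kinds, according to whether they come from a point $s$ with $|f(s)|\ge F/\varsigma$ or not. The characteristic function of a jump of the first kind vanishes outside $[-1/F,1/F]$, whereas $\F g$ vanishes on $[-2/F,2/F]$. Therefore
\[
Q*g=\pi_0\,Q_0*g,
\]
where $\pi_0$ is the probability that there is no jump of the first kind, and $Q_0$ is the law of the sum of the other jumps. By \eqref{eq:near-zero}, $\pi_0\le\exp(-\mu S+C\mu/\lambda)\preceq L^{-b}$.

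Let $P_t'$ be the part of $P_t$ with fewer than $\lambda$ jumps, and let $\Pi=\frac12\int_{-1}^1Q_0*P_t'\dx t$. The mass of $P_t-P_t'$ decays faster than any power of $n$. So does $\|g_2\|_1$, by Proposition \ref{prop:smoothing}(b). The laws $Q*P_{\pm1}$ have the same atom at zero and otherwise have densities $p_\pm$. We have shown that
\begin{equation}\label{eq:difference}
p_+-p_-=2A\pi_0\,\Pi*g+g_3,\qquad\|g_3\|_1\le n^{-2}.
\end{equation}

Since $r_1$ vanishes near zero, $\bar g(z+z')\le C\bar g(z)(1+|z'|)^6$. The sixth moments of $Q_0$ and $Q$ are $\preceq1$, so $Q_0*\bar g\preceq\bar g\preceq Q*\bar g$. Also $\nu_t\le(1+3/\lambda)\nu_1$ and $\bar g\le2\nu_1$. Comparing the compound Poisson series term by term gives $P_t'*\bar g\le C\lambda P_1$. Thus $\Pi*\bar g\preceq p_+$, and by the Cauchy--Schwarz inequality
\[
\int\frac{(\Pi*g)^2}{p_+}\le\int\frac{(\Pi*\bar g)\,\big(\Pi*(g^2/\bar g)\big)}{p_+}\preceq J:=\int\frac{g^2}{\bar g}.
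\]
Proposition \ref{prop:smoothing}(b) gives $\|g\|_1+\|g\|_\infty\le CT^{-\alpha_1}$. Furthermore, $|g|\le CN\bar g$ everywhere and $\bar g\ge c/T$ on $[-4FT,4FT]$. The integral of $|g|$ outside this interval is $O(T^{-K})$ for every $K$. Hence
\[
J\le C\min\{NT^{-\alpha_1},\,T^{1-2\alpha_1}\}.
\]
At each point, we distinguish which term on the right of \eqref{eq:difference} has the larger modulus. This bounds the squared Hellinger distance of $Q*P_1$ and $Q*P_{-1}$ by
\[
\int\frac{(p_+-p_-)^2}{p_++p_-}\le16A^2\pi_0^2\int\frac{(\Pi*g)^2}{p_+}+2\|g_3\|_1\preceq A^2L^{-2b}J+n^{-2}.
\]
For each of the three choices of $(L,N)$, we have $A^2L^{-2b}J\le C\lambda^{-2C_0}T^{-D}$; compare \eqref{eq:D2alt}. For large $C_0$, the squared Hellinger distance is therefore $o(1/n)$, and that of the two samples tends to zero.

\emph{Step 4: conclusion.} By \eqref{eq:shift}, orthonormality and Proposition \ref{prop:norms},
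\[
\|uv_\omega-uv_{\omega'}\|_2\ge L^{-1/2}A\,(T-C)\,|\omega-\omega'|_2 .
\]
By Step 3 and Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, every estimator of $\omega\in\{-1,1\}^I$ has maximal expected Hamming loss at least $cN$. Apply this to the $\omega$ for which $uv_\omega$ is closest to the given estimator of $uv_0$. We obtain
\[
\sup_{v_0\in\V}\err_0^2(n)\ge c\,L^{-1}A^2T^2N=c\,\lambda^{-2C_0}\,T^{-2\sigma}.\qedhere
\]
\end{proof}

\subsection{Examples}

\begin{expl}\label{ex:kernels}
For any $d$ and $\alpha_1>0$, let $f(s)=(1-|s|^{d/\alpha_1})_+$. Then $r(t)=c\,t(1-t)^{\alpha_1-1}$ on $(0,1)$, so $f$ is regular and \eqref{eq:near-zero} holds with $\delta=1$. The symbols are multiples of $\Gamma(3/2-\ii\tau)/\Gamma(3/2+\alpha_1-\ii\tau)$, and Stirling's formula gives \eqref{eq:symbol}. For $d=2$ and $\alpha_1=1$, this is the kernel of \cite[Example 2.18]{GRS}, up to scaling.

The kernel $e^{-s}\mathbf 1_{[0,\theta]}(s)$ of \cite[Example 2.17]{GRS} has $r=\mathbf 1_{[e^{-\theta},1]}$ and symbol $(1-e^{-\theta z})/z$, where $z=1/2-\ii\tau$. It is regular with $\alpha_1=1$, and $\delta$ is arbitrary. To obtain arbitrary $\delta$ for any $\alpha_1$, take the radially decreasing kernel with $r(t)=t^\delta(1-t)^{\alpha_1-1}$ on $(0,1)$.

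The kernel $e^{-\theta|s|}$ on $\R$ has $r=\frac2\theta\mathbf 1_{(0,1]}$ and is regular with $\alpha_1=1$. Its support is unbounded, and Theorem \ref{theo:upper} applies without any mixing assumption.
\end{expl}

\begin{expl}
In \cite[Examples 2.17 and 2.18]{GRS}, $v_0(x)=(\pi x)^{-1/2}e^{-x}$ for $x>0$. The exponents obtained there are below $1/3$ and $1/4$, respectively. Here $b=0$. The function $e^{t/2}(uv_0)(e^t)$ is a Schwartz function, so every $\alpha_2$ is admissible. Theorem \ref{theo:upper} gives $\err_0(n)=O(n^{-1/2+\varepsilon})$ for all $\varepsilon>0$ and every mesh $\Delta$.
\end{expl}

\begin{expl}
Let $\Lambda$ be a gamma random measure, with $v_0(x)=\gamma x^{-1}e^{-x}$ for $x>0$. Let $f$ be a kernel from Example \ref{ex:kernels} with bounded support of volume $S$. Then $|\psi(y)|\ge(1+F^2y^2)^{-\gamma S/2}$, so $b=\gamma S$, and again every $\alpha_2$ is admissible. As $uv_1$ jumps at zero, we must have $a<1/2$, and so $\sigma/D_0<1/(4b+4)$. Theorem \ref{theo:upper} yields every exponent below $\min\{1/2,1/(4b)\}$.
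\end{expl}

\section{The integral operator in wavelet coordinates}\label{sec:operator}

\subsection{Mellin--Sobolev norms}

Ordinary Sobolev norms put weights on the scale $j$ of a wavelet. Mellin--Sobolev norms put them on its position $l$.

\begin{prop}\label{prop:norms}
Let $h\in\mathcal S_0$ and $\rho\ge0$. Then
\[
\sum_{j,l}(1+|l|)^{2\rho}|\langle w,h_{jl}\rangle|^2\le C\|w\|_{(\rho)}^2,\qquad
\Big\|\sum_{j,l}c_{jl}h_{jl}\Big\|_{(\rho)}^2\le C\sum_{j,l}(1+|l|)^{2\rho}|c_{jl}|^2,
\]
where $C$ depends only on $h$ and $\rho$. For finite sums, the second inequality also holds if $\rho<0$.
\end{prop}

\begin{proof}
First let $\rho\ge0$ be an integer. The Fourier transform turns $x\partial_x$ into $-1-y\partial_y$, so $\|w\|_{(\rho)}$ and $\|\F w\|_{(\rho)}$ are equivalent. We have
\[
\langle w,h_{jl}\rangle=\frac1{2\pi}\int g_j(\xi)e^{-\ii l\xi}\dx\xi,\qquad g_j(\xi)=L^{1/2}\,\F w(L\xi)\,\overline{\F h(\xi)} .
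\]
The function $g_j$ is supported in $\{2\le|\xi|\le9\}$. Bessel's inequality and the Leibniz rule give
\[
\sum_l(1+|l|)^{2\rho}|\langle w,h_{jl}\rangle|^2\le C\|g_j\|_{H^\rho}^2\le C\sum_{m\le\rho}\int_{2L\le|y|\le9L}|y^m(\F w)^{(m)}(y)|^2\dx y .
\]
Summation over $j$ proves the first inequality.

The Fourier transform of $\sum c_{jl}h_{jl}$ is $\sum_jL^{-1/2}(c_j\F h)(y/L)$, where $c_j(\xi)=\sum_lc_{jl}e^{\ii l\xi}$. The supports of the summands have bounded overlap, and $\|c_j\F h\|_{(\rho)}^2\le C\sum_l(1+|l|)^{2\rho}|c_{jl}|^2$ by Parseval's identity. This proves the second inequality.

Interpolation extends both inequalities to all $\rho\ge0$. The second inequality for $-\rho$ is dual to the first for $\rho$.
\end{proof}

\subsection{Consequences of positivity}

Polynomial decay of $\psi$ allows only logarithmically many small jumps; see \cite{Trabs} for precise results. We need the following simple form: for $v_0\in\V$ and $L>0$,
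\begin{equation}\label{eq:activity}
\int\min\{1,L|x|\}\,\big(v_0(x)+v_1(x)\big)\dx x\le C\log(2+L).
\end{equation}
To prove it, average $-\log|\psi(y)|=\int(1-\cos yx)v_1(x)\dx x$ over $y\in[0,2/t]$. By (V2), this gives $\int_{|x|\ge t}v_1\le C\log(2+1/t)$. Averaging over $t\in[0,1/L]$ proves \eqref{eq:activity} for $v_1$. The bound for $v_0$ then follows from \eqref{eq:v1}, since $|f|\ge c$ on a set of positive measure.

Let $\nu_L$ be the L\'evy measure of $LY_0$, and let $\nu_{L,T}(dz)=\min\{1,|z|/T\}\,\nu_L(dz)$. For a measure $\nu$ on $\R$, denote by $[\nu]_q$ the $\ell^q$-norm of the sequence $\big(\nu([i,i+1))\big)_{i\in\Z}$.

\begin{prop}\label{prop:apriori}
Let $v_0\in\V$ and $q=1/(1-\kappa)\in[1,\infty]$. For all $j$ and $k$,
\begin{enumerate}[(a)]
\item $|\theta^{jk}|_2\le C\min\{L^{1/2},L^{-a}\}$;
\item $|\theta^{jk}|_1\le CL^{-1/2}\,T^{1-\beta}\log(2+L)$;
\item $[\nu_{L,T}]_1\le C\log(2+L)$ and $[\nu_{L,T}]_q\le CT^{-\kappa}\log^2(2T)\log(2+L)$.
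\end{enumerate}
\end{prop}

\begin{proof}
We have $|\theta^{jk}|_2^2\le C\int_{2L\le|y|\le9L}|\F(uv_1)|^2$, so (a) follows from (V1) and (V3). Next,
\[
\theta_{jl}=L^{-1/2}\int z\varphi(z-l)\,\nu_L(dz),\qquad\sum_{l\in B_k}|z\varphi(z-l)|\le CT\min\{1,|z|\}.
\]
Hence \eqref{eq:activity} gives (b) and (c) with $\beta=\kappa=0$. This also covers $T<8$. It remains to treat regular $f$ and $T\ge8$. In that case
\begin{equation}\label{eq:mixture}
\nu_L(dz)=\Big(\int r\Big(\frac z{Lx}\Big)v_0(x)\dx x\Big)\frac{\mathrm dz}{|z|}.
\end{equation}
Fix $\zeta=Lx$. For $i\in\Z$, let $\mu_i$ be the restriction of $r(z/\zeta)\dx z/|z|$ to $\{2^i\le|z|<2^{i+1}\}$. By regularity its mass is at most $C$, and it vanishes if $2^i>F|\zeta|$. Choose a smooth $\chi:\R\to[0,1]$ that equals one on $\{1/4\le|t|\le4\}$ and is supported in $\{1/8\le|t|\le8\}$.

For (b), by \eqref{eq:mixture} and \eqref{eq:activity} it suffices to show that
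\begin{equation}\label{eq:single-jump}
\sum_{l\in B_k}\Big|\int\sgn(z)\,r(z/\zeta)\,\varphi(z-l)\dx z\Big|\le CT^{1-\alpha_1}\min\{1,|\zeta|\}.
\end{equation}
Insert $\chi(z/T)$ into the integral. It then equals $T^{1/2}\langle\tilde r,\varphi_{kl}\rangle$, where $\tilde r(t)=\sgn(t)\chi(t)r(Tt/\zeta)$. The function $\tilde r$ is bounded in $B^{\alpha_1}_{1,\infty}$, so $\sum_l|\langle\tilde r,\varphi_{kl}\rangle|\le CT^{1/2-\alpha_1}$. It vanishes if $F|\zeta|<1$. Where $\chi(z/T)\ne1$, we have $\sum_{l\in B_k}|\varphi(z-l)|\le CT^{-\alpha_1}(1+|z|)^{-2}$. Moreover,
\[
\int\frac{r(z/\zeta)}{(1+|z|)^2}\dx z\le C\sum_{2^i\le F|\zeta|}\frac{2^i}{(1+2^i)^2}\le C\min\{1,|\zeta|\}.
\]
Together these bounds give \eqref{eq:single-jump}.

For (c), let $i\ge0$. The density of $\mu_i$ is at most $2^{-i}\tilde r(2^{-i}z)$, where now $\tilde r=\chi\,r(2^i\cdot/\zeta)$. Let $\tilde r=\sum_{m\ge0}\tilde r_m$ be a Littlewood--Paley decomposition. Then $\|\tilde r_m\|_1\le C2^{-m\alpha_1}$, and $\|\tilde r_m\|_q\le C2^{m\kappa}\|\tilde r_m\|_1\le C$ by Bernstein's inequality. Every measure $\nu$ with density $g$ satisfies $[\nu]_q\le\min\{\|g\|_1,\|g\|_q\}$. Using the $L^q$-norm for $m\le i$ and the $L^1$-norm for $m>i$, we get $[\mu_i]_q\le C(i+1)2^{-i\kappa}$. For $i<0$ we use $[\mu_i]_q\le C$. Since $0<\kappa\le1$, it follows that
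\[
\sum_{2^i\le F|\zeta|}\min\{1,2^{i+1}/T\}\,[\mu_i]_q\le CT^{-\kappa}\log^2(2T)\min\{1,|\zeta|\}.
\]
Now (c) follows from \eqref{eq:mixture}, Minkowski's inequality and \eqref{eq:activity}.
\end{proof}

\subsection{Smoothing by regular kernels}\label{subsec:smoothing}

This subsection is used only for the lower bound. Let $f$ be regular and satisfy \eqref{eq:near-zero}. For $g\in L^1(\mathrm dt/|t|)$ and $V\in L^1(\R)$, put
\[
\Ti_gV(z)=\int V(z/t)\,g(t)\,\frac{\mathrm dt}{t^2}=\frac1{|z|}\int g(z/x)V(x)\dx x .
\]
Then $v_1=\Ti_rv_0$ and $\F\Ti_gV(\xi)=\int\F V(t\xi)g(t)\dx t/|t|$. With a smooth cut-off at zero, write $r=r_1+r_2$ with $r_1,r_2\ge0$. Here $r_1\not\equiv0$ has compact support in $\R\setminus\{0\}$, and $r_2$ is supported in $(-t_0,t_0)$ and satisfies \eqref{eq:near-zero}. Let $\Gi=\Gi_1+\Gi_2$ be the corresponding decomposition, that is, $\Gi_\iota w(x)=\int w(x/t)r_\iota(t)\dx t/t$ for $\iota=1,2$.

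\begin{prop}\label{prop:smoothing}
Let $\rho\in\R$, $K>0$ and $l\ge1$. With constants that may depend on $\rho$ and $K$,
\begin{enumerate}[(a)]
\item $\|\Gi w\|_{(\rho+\alpha_1)}+\|\Gi_1w\|_{(\rho+\alpha_1)}+\|\Gi_2w\|_{(\rho+K)}\le C\|w\|_{(\rho)}$;
\item $\|\Ti_{r_1}\varphi(\cdot-l)\|_1+\|\Ti_{r_1}\varphi(\cdot-l)\|_\infty\le Cl^{-\alpha_1}$ and $\|\Ti_{r_2}\varphi(\cdot-l)\|_1\le Cl^{-K}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The symbols of $\Gi_\iota$ are sums or differences of the Fourier transforms of $e^{t/2}r_\iota(\pm e^t)$. For $\iota=1$ these functions lie in $B^{\alpha_1}_{1,\infty}$, so the symbols are $O((1+|\tau|)^{-\alpha_1})$. For $\iota=2$ they are Schwartz functions.

(b) For an integer $M\ge0$, put $N_M(g)=\sum_{m\le M}\int|t|^{m-1}|g^{(m)}(t)|\dx t$. We claim that
\begin{equation}\label{eq:taylor}
\|\Ti_g\varphi(\cdot-l)\|_1\le C_M\,l^{-M}N_M(g).
\end{equation}
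The function on the left is $\int\varphi(x-l)H(x)\dx x$, where $H(x)=g(\cdot/x)/|\cdot|$ takes values in $L^1(\R)$. We have $\|H^{(m)}(x)\|_1\le C_M|x|^{-m}N_M(g)$ for $m\le M$. As the moments of $\varphi$ vanish, we may subtract from $H$ its Taylor polynomial of degree $M-1$ at $l$. The difference has norm at most $C_MN_M(g)(|x-l|/l)^M$. For $|x-l|\le l/2$ this is Taylor's theorem, and otherwise each term satisfies the bound separately. This proves \eqref{eq:taylor}, and with it the assertion for $r_2$.

Now fix $M>\alpha_1$. Since $r_1\in B^{\alpha_1}_{1,\infty}$ has compact support in $\R\setminus\{0\}$, it is a sum $g_0+g_1$ with $N_0(g_0)\le Cl^{-\alpha_1}$ and $N_M(g_1)\le Cl^{M-\alpha_1}$. So \eqref{eq:taylor} gives the $L^1$-bound. The $L^\infty$-bound follows from it, because the Fourier transform of $\Ti_{r_1}\varphi(\cdot-l)$ is supported in an interval that does not depend on $l$.
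\end{proof}

\section{The stochastic error}\label{sec:noise}

Throughout this section, $v_0\in\V$, and constants may also depend on the number $K$.

\subsection{A deviation inequality}

We need an inequality of Bernstein type, in which the variance appears. Its proof uses a telescoping argument over sites ordered by distance, in the spirit of Dedecker \cite{Dedecker}.

\begin{lem}\label{lem:bernstein}
Let $K>0$, and let $g:\R\to[-M,M]$ have Lipschitz constant at most $n^4M$. With probability at least $1-n^{-K}$,
\[
\Big|\frac1n\sum_{i\in W}g(Y_i)-\E g(Y_0)\Big|\le C\lambda^{d+1}\bigg(\sqrt{\frac{\E g(Y_0)^2}{n}}+\frac Mn\bigg).
\]
\end{lem}

\begin{proof}
First suppose that $\Gamma=1+\sum_{i\ne0}\phi_{\infty,1}(|i|_\infty)$ is finite. Let $Z_i=g_0(Y_i)$ for a measurable $g_0$, with $|Z_i|\le1$, $\E Z_i=0$ and $\E|Z_i|=\epsilon$. For $c\in[0,1]^W$, put $\Sigma_c=\sum_{i\in W}c_iZ_i$, and let
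\[
\mathcal A_m=\max_c\E|\Sigma_c|^m,\qquad\mathcal B_m=\max_{c,\,i\in W}\E\big[|Z_i|\,|\Sigma_c|^m\big].
\]
Let $H(x)=x^m$ or $H(x)=|x|^m$, with an integer $m\ge1$, and fix $i\in W$. Remove the summands of $\Sigma_c$ one at a time, in order of increasing distance from $i$. This writes $H(\Sigma_c)$ as a telescoping sum. The term belonging to the site $i'$ depends only on sites at distance at least $|i'-i|_\infty$ from $i$, and its $L^1$-norm is at most $m\mathcal B_{m-1}$. The definition of $\phi_{\infty,1}$ therefore gives
\[
\big|\operatorname{Cov}\big(h(Y_i),H(\Sigma_c)\big)\big|\le2\Gamma m\,\mathcal B_{m-1}\qquad\text{whenever }|h|\le1 .
\]
We take $h=|g_0|$ and $h=g_0$. For even $q$, this yields
\[
\mathcal B_m\le\epsilon\mathcal A_m+2\Gamma m\,\mathcal B_{m-1},\qquad\mathcal A_q\le2n\Gamma q\,\mathcal B_{q-2}.
\]
Let $x=\mathcal A_q^{1/q}$, so that $\mathcal A_m\le x^m$ for $m\le q$. If $x\ge4\Gamma q$, iterating the first inequality down to $\mathcal B_0=\epsilon$ gives $\mathcal B_{q-2}\le2\epsilon x^{q-2}$. In any case, then,
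\begin{equation}\label{eq:moment}
\mathcal A_q^{1/q}\le4\Gamma q+2\sqrt{n\Gamma q\,\epsilon}.
\end{equation}

Split $g$ into the pieces $g_m=g\,\mathbf 1\{2^{-m}M<|g|\le2^{1-m}M\}$, $1\le m\le\lceil\log_2n\rceil$, and a remainder bounded by $M/n$. We have $2^{-m}M\E|g_m(Y_0)|\le\E g_m(Y_0)^2$. Apply \eqref{eq:moment} to each piece after centring and scaling, and sum over $m$. This gives
\[
\Big\|\sum_{i\in W}\big(g(Y_i)-\E g(Y_0)\big)\Big\|_{L^q(P)}\le C\Big(\Gamma qM+\sqrt{n\Gamma q\lambda\,\E g(Y_0)^2}\Big).
\]
Markov's inequality with $q=2\lceil(K+1)\lambda\rceil$ proves the asserted bound, with probability at least $1-n^{-K-1}$, whenever $\Gamma\le C\lambda^d$. This covers (V4).

If $f$ has exponential tails, let $Y'$ be the field obtained by restricting $f$ to a ball of radius $C\lambda$. By (V1), $\int|x|v_0(x)\dx x\le C$. So we can choose the radius such that $\E|Y_0-Y_0'|\le n^{-K-7}$. The field $Y'$ has a dependence range of order $\lambda$, and hence $\Gamma\le C\lambda^d$. Finally, $\E|g(Y_0)-g(Y_0')|\le Mn^{-K-3}$. By Markov's inequality, the bound for $Y'$ carries over to $Y$.
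\end{proof}

\subsection{The empirical wavelet coefficients}

Put $\psi_L=\min_{|y|\le9L}|\psi(y)|$. For a fixed $h\in\mathcal S_0$, define the real function
\[
G(z)=\frac1{2\pi}\int e^{\ii\xi z}\,\frac{\overline{\F h(\xi)}}{\psi(L\xi)}\dx\xi .
\]
The $L^2$- and $L^\infty$-norms of $G$ and $G'$ are at most $C/\psi_L$. The next lemma shows that, for a regular kernel, the variance is spread over the entries of a block.

\begin{lem}\label{lem:variance}
Let $T\le L\le n^3$ and $q=1/(1-\kappa)$. Then
\[
\Big|\big(\E G(LY_0-l)^2\big)_{l\in B_k}\Big|_q\le C\lambda^4\,\psi_L^{-2}\,T^{-\kappa}.
\]
\end{lem}

\begin{proof}
Let $\pi_i=P(i\le LY_0<i+1)$ and $G_i=\sup_{[i,i+1]}G^2\le C\int_i^{i+1}(G^2+G'^2)$. Then
\[
\E G(LY_0-l)^2\le\sum_i\pi_i\,G_{i-l},\qquad\sum_iG_i\le C\psi_L^{-2}.
\]
This settles the case $T<32$, so let $T\ge32$. Let $P_L$ be the law of $LY_0$, and let $P_{L,T}$ be its restriction to $\{|z|\ge T/2\}$. If $l\in B_k$ and $[i,i+1)$ meets $(-T/2,T/2)$, then $|i-l|\ge T/4$. By Young's inequality, the norm in the lemma is at most
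\begin{equation}\label{eq:two-terms}
C\psi_L^{-2}\,[P_{L,T}]_q+C\int_{|z|\ge T/8}(G^2+G'^2).
\end{equation}

The variable $LY_0$ is the sum of the points $z$ of a Poisson process with intensity $\nu_L$. If $|LY_0|\ge T/2$, then $\sum\min\{1,|z|/T\}\ge1/2$. The Mecke equation \cite[Theorem 4.1]{LP} thus gives $P_{L,T}\le2\,\nu_{L,T}*P_L$. By Proposition \ref{prop:apriori}(c),
\[
[P_{L,T}]_q\le4[\nu_{L,T}]_q\le C\lambda^3T^{-\kappa}.
\]

In the second term of \eqref{eq:two-terms} it suffices to treat $G$, because $G'$ has the same form. Averaging over $t$ shows that
\[
\int_{|z|\ge T/8}G^2\le\sup_{0<t\le16/T}\int|e^{\ii tz}-1|^2G(z)^2\dx z .
\]
We use Plancherel's identity, the inequality $|e^w-e^{w'}|\le\max\{|e^w|,|e^{w'}|\}\,|w-w'|$, and the fact that $8\pi/3+t<9$. They bound the last integral by
\[
C\psi_L^{-2}\Big(T^{-2}+\int_{-9}^9|\Psi(L\xi+Lt)-\Psi(L\xi)|^2\dx\xi\Big).
\]
The difference under the integral is the Fourier transform of $(e^{\ii tz}-1)\nu_L(dz)$, and the modulus of this measure is at most $16\,\nu_{L,T}$. After inserting the weight $e^{-\xi^2}$, we see that the integral is at most
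\[
C\iint e^{-(z-z')^2/4}\,\nu_{L,T}(dz)\,\nu_{L,T}(dz')\le C[\nu_{L,T}]_2^2\le C[\nu_{L,T}]_1[\nu_{L,T}]_q\le C\lambda^4T^{-\kappa}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:noise}
Let $K>0$. With probability at least $1-n^{-K}$, the following two statements hold.
\begin{enumerate}[(a)]
\item $\min\{\hat\eta_j,1\}\le C\lambda^{d+4}n^{-1/2}(1+L)^b$ for all $j$ with $L\le n^3$.
\item $|\hat\theta^{jk}-\theta^{jk}|_p\le\tau_{jk}$ for every active block.
\end{enumerate}
\end{prop}

\begin{proof}
We apply Lemma \ref{lem:bernstein}, with a larger $K$, to polynomially many deterministic functions, and we work on the intersection of the resulting events.

By (V1), $\E Y_0^2\le C$. Hence $P(\bar Y_0\ne Y_0)\le C/n$, and the biases of $\hat\psi$ and $\hat\psi'$ are at most $Cn^{-1/2}$. The functions $\hat\psi-\psi$ and $\hat\psi'-\psi'$ have Lipschitz constants at most $Cn$. We apply the lemma to the real and imaginary parts of $\hat\psi(y)$ and $\hat\psi'(y)$, for $y$ in a grid of mesh $n^{-2}$, and obtain
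\begin{equation}\label{eq:uniform}
\sup_{|y|\le9n^3}\big(|\hat\psi(y)-\psi(y)|+|\hat\psi'(y)-\psi'(y)|\big)\le\lambda^{d+3}n^{-1/2}.
\end{equation}
If $\psi_L\ge2\lambda^{d+3}n^{-1/2}$, then $\hat\eta_j\le2\lambda^{d+4}n^{-1/2}/\psi_L$. Otherwise the right-hand side of this inequality exceeds one. Thus (V2) gives (a).

For (b), consider an active block. Since $\hat\eta_j\le1$, \eqref{eq:uniform} implies
\begin{equation}\label{eq:relative}
\frac{\lambda^{d+4}n^{-1/2}}{\psi_L}\le2\hat\eta_j,\qquad\sup_{|y|\le9L}|\zeta(y)|\le\frac{2\hat\eta_j}{\lambda},\qquad\text{where }\zeta=\frac{\hat\psi}{\psi}-1 .
\end{equation}

Suppose that $T>L$. As $|\Psi'|\le R$, we have on $[-9L,9L]$
\[
\Big|\frac{\hat\psi'}{\hat\psi}-\frac{\psi'}{\psi}\Big|=\frac{|\hat\psi'-\psi'-\Psi'(\hat\psi-\psi)|}{|\hat\psi|}\le\frac{C\hat\eta_j}{\lambda}.
\]
By Bessel's inequality, $|\hat\theta^{jk}-\theta^{jk}|_2\le CL^{1/2}\hat\eta_j/\lambda\le\tau_{jk}$.

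Now suppose that $T\le L$. On $[-9L,9L]$ we have $\hat\psi'/\hat\psi-\psi'/\psi=(\log(1+\zeta))'$, with the principal branch of the logarithm. Integration by parts and \eqref{eq:shift} give
\[
\hat\theta_{jl}-\theta_{jl}=L^{-1/2}\big(l\,Z_l(\varphi)+Z_l(u\varphi)\big),\qquad
Z_l(h)=\frac1{2\pi}\int\log\big(1+\zeta(L\xi)\big)\,\overline{\F h(\xi)}\,e^{-\ii l\xi}\dx\xi .
\]
It therefore suffices to show, for $h=\varphi$ and $h=u\varphi$, that
\begin{equation}\label{eq:Z}
\big|(Z_l(h))_{l\in B_k}\big|_p\le C\hat\eta_j\,T^{-\kappa/2}/\lambda .
\end{equation}
Replace $\log(1+\zeta)$ by $\zeta$. By Bessel's inequality and \eqref{eq:relative}, this changes the sequence by at most $C\hat\eta_j^2/\lambda^2$ in $\ell^2$, and hence in $\ell^p$. The change is within the bound \eqref{eq:Z}, because $\hat\eta_j\le T^{-\kappa/2}$. The remaining linear term is
\[
Z_l'=\frac1n\sum_{i\in W}G(L\bar Y_i-l)-\E G(LY_0-l).
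\]
Apply Lemma \ref{lem:bernstein} with $M=C/\psi_L$, and recall that $P(\bar Y_0\ne Y_0)\le C/n$. Simultaneously for all $1\le L\le n^3$ and $|l|\le2n$, we get
\[
|Z_l'|\le C\lambda^{d+1}\bigg(\sqrt{\frac{\E G(LY_0-l)^2}{n}}+\frac1{n\psi_L}\bigg).
\]
We have $p=2q$ and $T^{1/p}\le n^{1/2}T^{-\kappa/2}$. Lemma \ref{lem:variance} and \eqref{eq:relative} now yield
\[
\big|(Z_l')_{l\in B_k}\big|_p\le C\lambda^{d+3}n^{-1/2}\psi_L^{-1}\,T^{-\kappa/2}\le C\hat\eta_j\,T^{-\kappa/2}/\lambda .
\]
This proves \eqref{eq:Z}.
\end{proof}

\end{document}
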